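# Incremental Learning in Arbitrary Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner can remember data by storing examples, and also by coding them into the syntax of its conjectures. Jain, Lange, Moelius, and Zilles asked what becomes of bounded and temporary example memory when the hypothesis space has no redundancy in which to code.

For classes of *infinite* languages, we show that learnability with bounded example memory does not depend on the hypothesis space. If such a class is learnable with $k$ stored examples in an acceptable numbering, then it is learnable with $24k+1$ stored examples in *every* effective hypothesis space in which it is learnable in the limit at all, and hence in some Friedberg numbering. For $k=0$, one temporary example suffices. For indexable classes, $2k+1$ examples suffice, and temporary memory remains temporary. If learners also have a finite control, the worst-case cost is exactly one extra example.

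This invariance fails when finite languages are admitted. Some iteratively learnable class cannot be learned in any one-one hypothesis space, either with bounded memory or with unbounded temporary memory. With unbounded permanent memory, a suitable one-one space is as good as an acceptable numbering.

*Key words:* Inductive inference, incremental learning, example memory, Friedberg numberings

---

Suppose that a learner reads a stream of data and may keep only its current conjecture and a few examples. One would like the number of examples to measure how much the learner must remember. However, a language has infinitely many programs, and the choice among them can record any finite amount of information. It is therefore unclear whether a memory bound describes the learning problem or the programming system.

In Gold's framework [Gol67], this issue arises for iterative learning [Wie76], where no examples are stored, and for bounded example memory (*Bem*) learning [LZ96], where up to $k$ are stored. It arises again for the temporary example memory (*Tem*) learning of Jain, Lange, Moelius, and Zilles [JLMZ10], where an example that stops recurring must eventually be discarded. The conclusion of [JLMZ10] observes that conjectures escape both restrictions. It proposes studying *Bem* and *Tem* in hypothesis spaces with only one name per language.

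For learners that store no examples, such spaces are known to be restrictive. Jain and Stephan [JS08] studied iterative learning in Friedberg numberings. Moelius and Zilles [MZ10] exhibited an iteratively learnable class that is not iteratively learnable in any one-one effective numbering (see also [JMZ13]). Stored examples and the last conjecture also appear as separate resources in recent work on bounded-memory language generation [KMSV26]. Our concern is the rate at which one resource can replace the other.

For classes of infinite languages, the rate is small, and it is uniform over all hypothesis spaces. Provided that the class is learnable in the limit in the given space, everything that an iterative learner gains from syntax can be supplied by *one temporary example* (Corollary 8). Our main result is that a learner with $k$ examples can be replaced by one with $O(k)$ examples (Theorem 10). Thus, on infinite languages, no choice of hypothesis space can force a class out of bounded memory without making it unlearnable. At least one extra example is sometimes necessary, for every $k$ (Theorem 15).

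For classes that contain finite languages, there is no such rate. Coding can then do what neither bounded memory nor temporary memory of any size can do (Theorem 16).

The idea of letting an example stand for other information comes from [JLMZ10, Lemma 25 and Theorem 26], where it is used to replace one permanent example by two temporary ones. Immorlica et al. [ILMS24] likewise convey information through the choice of retained data, in a stochastic setting. Our main difficulty is that example memory is an unlabelled *set*, and the examples that a simulated learner must keep may look exactly like codes.

## 1 Preliminaries

A *language* is a subset of $\mathbb N$, and $\max\emptyset=-1$. We code finite objects by numbers, using a computable pairing bijection with $\langle x,y\rangle\ge y$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The set of numbers in a sequence $\sigma$ is $\mathit{content}(\sigma)$. A sequence *over* a set may contain the pause symbol $\#$.

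A *hypothesis space* is a uniformly r.e. sequence $\mathcal H=(H_j)_{j\in\mathbb N}$. Each $H_j$ is enumerated without repetition, at most one element per step. The space is *one-one* if $H_i\ne H_j$ whenever $i\ne j$. It is a *Friedberg numbering* if, in addition, it contains every r.e. set. We fix an acceptable numbering $(W_p)_{p\in\mathbb N}$. An *indexing* of a class is a uniformly decidable sequence whose range is that class, and a class with an indexing is *indexable*.

$\mathit{Lim}[\mathcal H]$ consists of the classes $\mathcal L$ for which some partial computable function of finite sequences converges, on each text for each $L\in\mathcal L$, to a $j$ with $H_j=L$. If this function can be chosen to depend only on the content of its input, then $\mathcal L\in\mathit{Sdr}[\mathcal H]$.

**Definition 1 ([LZ96, JLMZ10])** An *incremental learner* has configurations $(j,X)$, consisting of a conjecture $j$ and a finite memory $X\subseteq\mathbb N$. It starts with a fixed conjecture and empty memory. A partial computable function maps $(j,X)$ and a datum $x$ to the next configuration $(j',X')$, where $X'\subseteq X\cup\{x\}$. Let $k\in\mathbb N$.

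(a) $\mathcal L\in\mathit{Bem}_k[\mathcal H]$ iff some incremental learner, on every text for every $L\in\mathcal L$, is always defined, keeps $|X|\le k$, and converges to a conjecture $j$ with $H_j=L$.

(b) $\mathcal L\in\mathit{Tem}_k[\mathcal H]$ iff this learner can also be chosen *temporary*: on each such text, a number that occurs finitely often is in memory at only finitely many steps.

The subscript $*$ indicates that $|X|$ is unrestricted. We write $\mathit{It}$ for $\mathit{Bem}_0$, and omit $[\mathcal H]$ when $\mathcal H=(W_p)_{p\in\mathbb N}$. By one-one s-m-n, what is learnable in some $\mathcal H$ is learnable in the same sense in $(W_p)_{p\in\mathbb N}$.

**Definition 2** A learner *with finite control* has configurations $(j,X,c)$, where $c$ ranges over a fixed finite set. Only $j$ is required to converge. The resulting criteria are $\mathit{Bem}^+_k[\mathcal H]$ and $\mathit{Tem}^+_k[\mathcal H]$.

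Finite control allows a learner to tell its memory cells apart. Learners have none unless this is stated.

For a given incremental learner, $\sigma\equiv\sigma'$ means that the two sequences lead to the same configuration. This relation is preserved by common extensions on which the learner is defined.

We use the following known results.

**Theorem 3**

(a) [BB75] If a learner identifies $L$, then every sequence over $L$ extends to a *locking sequence*: a sequence over $L$ after which the conjecture is correct and is not changed by any extension over $L$.

(b) [KS95] $\mathit{Bem}_*=\mathit{Sdr}$.

(c) [OSW86] Every class of infinite languages in $\mathit{Lim}$ is in $\mathit{Sdr}$.

(d) [JS08] Every class in $\mathit{Lim}$ is in $\mathit{Lim}[\mathcal H]$ for some Friedberg numbering $\mathcal H$.

## 2 Coding in conjectures and in examples

Figure 1 collects the simulations of this and the next two sections.

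| Assumption on $\mathcal L$ | Conclusion | Reference |
|---|---|---|
| $\mathit{Bem}^+_k$ (resp. $\mathit{Tem}^+_k$) | $\mathit{Bem}^+_{k+1}[\mathcal H]$ (resp. $\mathit{Tem}^+_{k+1}[\mathcal H]$) | Theorem 7 |
| $\mathit{It}$ | $\mathit{Tem}_1[\mathcal H]$ | Corollary 8 |
| $\mathit{Bem}_k$ | $\mathit{Bem}_{24k+1}[\mathcal H]$ | Theorem 10 |
| indexable and $\mathit{Bem}_k$ (resp. $\mathit{Tem}_k$) | $\mathit{Bem}_{2k+1}[\mathcal H]$ (resp. $\mathit{Tem}_{2k+1}[\mathcal H]$) | Theorem 12 |
| no further assumption | $\mathit{Tem}_*[\mathcal H]$ | Theorem 13 |

*Fig. 1. Results for a class $\mathcal L\in\mathit{Lim}[\mathcal H]$ of infinite languages.*

All of them begin with a limiting translation of indices.

**Lemma 4** If $\mathcal L\in\mathit{Lim}[\mathcal H]$, there is a total computable $\gamma$ such that, whenever $W_p\in\mathcal L$, the limit $\lim_s\gamma(p,s)$ exists and is an $\mathcal H$-index of $W_p$.

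*Proof.* Let $t_p$ be a text for $W_p$, computable uniformly in $p$. Run a $\mathit{Lim}[\mathcal H]$-learner for $s$ steps on each prefix of $t_p$ of length at most $s$. Let $\gamma(p,s)$ be its output on the longest prefix on which it halts, or $0$ if there is none. □ (*Lemma 4*)

Say that $x$ *refutes* $(p,s)$ if $\gamma(p,\cdot)$ is not constant on $[s,x]$. Our simulations of a learner $M$ run in *phases*. Each phase has a pair $(p,s)$, where $p$ is the conjecture of $M$. A new phase begins when $M$ changes its conjecture, or when a *clock value* $x$ refutes $(p,s)$. The number $s$ never decreases, and after a refutation it is raised to at least $x$. Consequently:

$(\ast)$ If $M$ converges to a $p$ with $W_p\in\mathcal L$, and the clock values are unbounded, then there is a last phase. Its pair satisfies $H_{\gamma(p,s)}=W_p$.

Indeed, once $M$ has converged, each refutation moves $s$ past one of the finitely many changes of $\gamma(p,\cdot)$. A pair that is never refuted gives the limit.

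The next lemma is a form of [JLMZ10, Lemma 25].

**Lemma 5** There are total functions $\lambda_g:\mathbb N\to\mathbb N$, computable uniformly in $g$, such that, if $H_g$ is infinite, then $\lambda_g$ takes every value infinitely often on $H_g$.

*Proof.* Cut $\mathbb N$ into consecutive intervals. An interval starting at $a$ ends at the least $y\ge a$, if any, such that the first $y$ steps of the enumeration of $H_g$ produce an element of $[a,y]$. One can compute which interval contains a given number. If $H_g$ is infinite, then every interval is finite and meets $H_g$. Give the value $\ell$ to all members of the interval numbered $\langle\ell,r\rangle$. □ (*Lemma 5*)

We call $\lambda_g(x)$ the *label* of $x$.

The third tool lets us use conjectures as scratch space for finitely many steps, whatever they mean in $\mathcal H$. A *procedure* reads a text and updates a finite object $q$, its *state*, by a partial computable function. The state effectively determines a memory $X(q)$, which is initially empty and can acquire only the current datum. A decidable set of states is called *settled*. A settled state effectively determines a conjecture $g(q)$.

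**Lemma 6** Suppose that every settled state $q$ reached on a text for a member of $\mathcal L$ satisfies $g(q)\le\max X(q)$, and that a partial computable function recovers each such $q$ from $(g(q),X(q))$. Then some incremental learner follows the procedure on these texts, with memory $X(q)$, and conjectures $g(q)$ whenever $q$ is settled.

The same holds with finite control if recovery also uses a computable function of $q$ with finite range.

*Proof.* In an unsettled state, conjecture $\langle q,\max X(q)+1\rangle$. Given a configuration with conjecture $j$ and memory $X$, test whether $j>\max X$. If so, read $q$ from $j$. If not, use the recovery function. Then perform the next step of the procedure. □ (*Lemma 6*)

It therefore suffices to give procedures that are eventually settled forever, with a constant, correct conjecture. With finite control, this is now easy.

**Theorem 7** Let $\mathcal L\in\mathit{Lim}[\mathcal H]$ be a class of infinite languages. If $\mathcal L\in\mathit{Bem}^+_k$, then $\mathcal L\in\mathit{Bem}^+_{k+1}[\mathcal H]$. If $\mathcal L\in\mathit{Tem}^+_k$, then $\mathcal L\in\mathit{Tem}^+_{k+1}[\mathcal H]$.

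*Proof.* Let $M$ be the given learner, with current configuration $(p,A,c)$. In a phase with pair $(p,s)$, let $g=\gamma(p,s)$. Call $x$ a *carrier* if $x\ge g$ and $\lambda_g(x)=\langle p,s\rangle$.

Feed each datum to $M$, and use the numerical data as clock values. Keep the most recent carrier $b$ of the current phase, if there is one. The state is $(p,A,c,s,b)$, and its memory is $A\cup\{b\}$. It is settled, with conjecture $g$, iff $b$ is defined.

The finite control records $c$, the rank of $b$ in the memory, and whether $b\in A$. These determine $b$ and $A$, and then $\lambda_g(b)$ gives $p$ and $s$. Thus Lemma 6 applies.

On a text for $L\in\mathcal L$, there is a last phase by $(\ast)$, and in it $H_g=L$. Infinitely many distinct carriers then arrive. So the state is eventually settled forever, and a number that stops recurring eventually ceases to be $b$. Hence the new learner is temporary if $M$ is. □ (*Theorem 7*)

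If $M$ is iterative, the finite control in this proof has nothing to record.

**Corollary 8** If $\mathcal L\in\mathit{It}\cap\mathit{Lim}[\mathcal H]$ is a class of infinite languages, then $\mathcal L\in\mathit{Tem}_1[\mathcal H]$.

An indexable class in $\mathit{Lim}$ is in $\mathit{Lim}[\mathcal H]$ for each of its indexings $\mathcal H$ [Ang80, LZZ08]. For example, for each $n$, the unions of at most $n$ non-erasing pattern languages are iteratively learnable [CJLZ99]. The infinite such unions are therefore learnable with one temporary example in every indexing of that class.

## 3 *Bem*-learning of classes of infinite languages

Without finite control, the learner must work out which of its examples are carriers and which belong to $M$. It cannot simply withhold carriers from $M$. Under a wrong conjecture, the supply of carriers may end, and a withheld carrier may be the very datum that $M$ needs.

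We therefore let $M$ see every datum, and identify carriers in two steps. A redundant pattern of labels shows which labels are in use. Within each such label, the enumeration of $H_g$ singles out the carrier. The patterns come from the following lemma.

**Lemma 9** For each $k\ge1$, there is a family $\mathcal F$ of $11k$-element subsets of $\{1,\dots,23k\}$ such that:

(a) every set of at most $k$ positions is disjoint from some member of $\mathcal F$;

(b) $|F-F'|>k$ for all distinct $F,F'\in\mathcal F$.

*Proof.* Consider the $k$-element sets in turn. For each, choose an $11k$-element set that is disjoint from it and satisfies (b) with all earlier choices. The number of disjoint candidates is

$$\binom{22k}{11k}\ \ge\ \frac{2^{22k}}{22k+1}\ \ge\ \left(\frac{2^{22}}{23}\right)^k>180000^k .$$

A candidate that violates (b) arises from an earlier choice by deleting $k$ positions and adding $k$ positions, not necessarily different ones. The number of these is at most

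$$\binom{23k}{k}^2\binom{11k}{k}\ \le\ \big((23e)^2\cdot 11e\big)^k<120000^k .$$

So a choice is always possible. □ (*Lemma 9*)

**Theorem 10** Let $k\in\mathbb N$, and let $\mathcal L\in\mathit{Bem}_k\cap\mathit{Lim}[\mathcal H]$ be a class of infinite languages. Then $\mathcal L\in\mathit{Bem}_{24k+1}[\mathcal H]$.

*Proof.* By Corollary 8, assume $k\ge1$. Let $M$ be the given learner, with current configuration $(p,A)$, and fix $\mathcal F$ as in Lemma 9.

The procedure stores the largest datum $m$ seen so far, and withholds it from $M$ until a larger one arrives. It uses $m$ as its clock. When a phase begins, $s$ is set to $m$, or to $0$ if no number has been seen. Put $g=\gamma(p,s)$ and

$$Z_i=\{x\ge\max\{s,g\}\mid\lambda_g(x)=\langle p,s,i\rangle\}\qquad(1\le i\le 23k).$$

These sets are decidable and pairwise disjoint. None of their elements was fed to $M$ before the phase began.

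A phase begins unsettled. While it is unsettled, the state records the set $D$ of numbers fed during the phase. It also records the first member $b_i$ of $Z_i$ fed during the phase, if there is one. For $b_i\in H_g$, let

$$P_i=\{x\in Z_i\mid x\text{ is enumerated into }H_g\text{ no later than }b_i\}.$$

Position $i$ is *ready* if $b_i$ is defined, $b_i$ is enumerated into $H_g$ within $|D|$ steps, and $P_i\subseteq D-A$. This is decidable.

On input $x$, the procedure acts as follows.

1. If $x$ is a new maximum, let $y$ be the old value of $m$ (or $\#$ if there is none), and set $m=x$. If $x$ is a number below $m$, let $y=x$. Otherwise, let $y=\#$.
2. If the phase is settled with pattern $F$, and $y\in\bigcup_{i\in F}P_i$, replace $y$ by $\#$.
3. Feed $y$ to $M$.
4. If $M$ changed its conjecture, or $m$ refutes $(p,s)$, discard the records of the phase and begin a new one.
5. Otherwise, if the phase is unsettled, update $D$ and the $b_i$. If all positions of some $F\in\mathcal F$ are now ready, take the first such $F$. The phase becomes *settled with pattern $F$*, and $D$ and the $b_i$ with $i\notin F$ are discarded.

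The memory consists of $m$, $A$, and the retained $b_i$. It has at most $24k+1$ elements. It acquires only the current datum, since $y$ is a pause, the current datum, or the previously stored maximum. A settled state is

$$q=\big(m,p,A,s,F,(b_i)_{i\in F}\big),$$

and its conjecture is $g$. The sets $P_i$ needed in step 2 can be computed from $q$.

*Claim 1.* A settled state with memory $X$ satisfies $g\le\max X$ and can be recovered from $(g,X)$.

*Proof of Claim.* Each $b_i$ is at least $g$. All numbers that have been fed are below $m$, so $m=\max X$. Put $Y=X-\{m\}$.

At least $11k$ members of $Y$ have labels of the form $\langle p,s,\cdot\rangle$. Any other pair occurs in the labels of at most $|A|\le k$ members. This determines $(p,s)$, and hence the sets $Z_i$.

The set $Y$ meets $Z_i$ for every $i\in F$. If $F'\in\mathcal F$ differs from $F$, then there are more than $k$ sets $Z_i$ with $i\in F'-F$, and only members of $A$ can meet them. So $F$ is the unique member of $\mathcal F$ all of whose sets are met by $Y$.

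For $i\in F$, the set $P_i$ was disjoint from $A$ when the phase settled. By step 2, it remains so. Thus $b_i$ is the first member of $Y\cap Z_i$ to be enumerated into $H_g$, and the search for it terminates. Finally, $A=Y-\{b_i\mid i\in F\}$. □ (*Claim 1*)

Now fix a text for $L\in\mathcal L$.

*Claim 2.* The sequence fed to $M$ is a text for $L$.

*Proof of Claim.* Only pauses and members of $L$ are fed, so $M$ is always defined. Since $L$ is infinite, every maximum is eventually released. Thus every member of $L$ is chosen as $y$ in step 1 at some time. Step 2 suppresses only numbers that have already been fed. □ (*Claim 2*)

By $(\ast)$, there is a last phase, and in it $H_g=L$.

*Claim 3.* The last phase settles.

*Proof of Claim.* Suppose not. By Lemma 5, each $Z_i\cap L$ is infinite. Its members were not fed before this phase, so by Claim 2 they all enter $D$. Hence every $b_i$ becomes defined and belongs to $H_g$.

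The size of $D$ tends to infinity, and each $P_i$ is a finite subset of $Z_i\cap L$. So, from some step on, every $b_i$ is enumerated within $|D|$ steps and every $P_i$ is contained in $D$. A position $i$ then fails to be ready only if $A$ meets $Z_i$. There are at most $k$ such positions. By Lemma 9(a), the phase settles, a contradiction. □ (*Claim 3*)

The result follows from Lemma 6. □ (*Theorem 10*)

Together with Theorem 3(d), this gives the following.

**Corollary 11** Let $\mathcal L$ be a class of infinite languages.

(a) For every hypothesis space $\mathcal H$,
$$\mathcal L\in\bigcup_{k\in\mathbb N}\mathit{Bem}_k[\mathcal H]\iff\mathcal L\in\mathit{Lim}[\mathcal H]\cap\bigcup_{k\in\mathbb N}\mathit{Bem}_k .$$

(b) If $\mathcal L\in\mathit{Bem}_k$, then $\mathcal L\in\mathit{Bem}_{24k+1}[\mathcal H]$ for some Friedberg numbering $\mathcal H$.

## 4 *Tem*-learning of classes of infinite languages

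The carriers of Theorem 10 are permanent. They can be made temporary when fresh carriers are certain to arrive even under a wrong conjecture. This covers all indexable classes of infinite languages. It also covers every case in which $\mathcal H$ contains only infinite languages.

**Theorem 12** Let $\mathcal L\in\mathit{Lim}[\mathcal H]$ be contained in a uniformly r.e. family of infinite languages. If $\mathcal L\in\mathit{Bem}_k$, then $\mathcal L\in\mathit{Bem}_{2k+1}[\mathcal H]$. If $\mathcal L\in\mathit{Tem}_k$, then $\mathcal L\in\mathit{Tem}_{2k+1}[\mathcal H]$.

*Proof.* Let $(V_i)_{i\in\mathbb N}$ be the family. Compute $x_0<x_1<\cdots$ with $x_{\langle i,\ell,r\rangle}\in V_i$. Put $\lambda(x_{\langle i,\ell,r\rangle})=\ell$, and let $\lambda$ be $0$ elsewhere. Then $\lambda$ is computable and takes every value infinitely often on every member of $\mathcal L$.

Let $M$ be the given learner, with current configuration $(p,A)$. In a phase with pair $(p,s)$, a *carrier* is an $x\ge\gamma(p,s)$ with $\lambda(x)=\langle p,s\rangle$. The procedure keeps a set $B$ of at most $k+1$ carriers, empty when the phase begins. It treats an input $x$ as follows.

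- If $x\in B$, feed $\#$ to $M$.
- If $x\notin B$ is a carrier larger than every carrier in $A$, add it to $B$. If $B$ now has $k+2$ elements, remove its minimum and feed that to $M$. Otherwise, feed $\#$.
- In all other cases, feed $x$ to $M$.

The numerical inputs serve as clock values. When a phase ends, all of $B$ is fed to $M$, and the next phase begins with the resulting conjecture. The state $(p,A,s,B)$ has memory $A\cup B$. It is settled, with conjecture $\gamma(p,s)$, iff $|B|=k+1$.

Each case preserves the invariant that every member of $B$ exceeds every carrier in $A$. In a settled state, $\langle p,s\rangle$ is the only label occurring more than $k$ times in memory. Then $B$ consists of the $k+1$ largest carriers in memory, and $A$ is the remainder. Thus Lemma 6 applies.

Fix a text for $L\in\mathcal L$. No number stays in $B$ forever: either its phase ends, or ever larger carriers arrive and push it out. So $M$ is fed a text for $L$. By $(\ast)$, there is a last phase and its conjecture is correct. In that phase, $B$ fills and remains full.

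A number that occurs finitely often in the input enters $B$ finitely often and is fed finitely often. If $M$ is temporary, that number eventually leaves both $A$ and $B$ for good. □ (*Theorem 12*)

With no bound on memory size, the assumption of a uniformly r.e. family is unnecessary. The next result extends [JLMZ10, Corollary 24] from acceptable numberings to all hypothesis spaces. As in that paper, an example is discarded once the enumeration of the conjecture accounts for it.

**Theorem 13** If $\mathcal L\in\mathit{Lim}[\mathcal H]$ is a class of infinite languages, then $\mathcal L\in\mathit{Tem}_*[\mathcal H]$.

*Proof.* Take a set-driven learner $S$ from Theorem 3(c), and put $G(D)=\gamma(S(D),|D|)$. Along each text for $L\in\mathcal L$, the value of $G$ converges to an $\mathcal H$-index of $L$.

For a given $g$, let $h_0,h_1,\dots$ be the enumeration of $H_g$. Say that $(g,X)$ *represents $D$ at $i$* if $g\le\max X$, the number $i$ is least with $h_i\in X$, and $D=X\cup\{h_0,\dots,h_i\}$. In that case, $D$ and $i$ can be computed from $(g,X)$.

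The state contains the set $D$ of all data seen and a memory $X\subseteq D$. On a new datum, add it to both sets unless it is a pause, and put $g=G(D)$. Call $i$ *admissible* if $(g,X-\{h_0,\dots,h_{i-1}\})$ represents $D$ at $i$. Examine those $i$ for which $h_i$ appears within $|D|$ steps. If the preceding state was settled with the same $g$, also examine its $i$, which is still admissible.

If an admissible $i$ is found, take the largest, delete $h_0,\dots,h_{i-1}$ from $X$, and declare the state settled with conjecture $g$. Otherwise, delete nothing and declare it unsettled. Lemma 6 applies.

Consider the steps after $G$ has converged, so that $H_g=L$. Suppose that from some step on, $D-X\subseteq\{h_0,\dots,h_{i-1}\}$ for a fixed $i$. Eventually $h_0,\dots,h_i$ have been seen, $h_i$ appears within $|D|$ steps, and $X$ contains an element that is at least $g$ and lies outside $\{h_0,\dots,h_{i-1}\}$. Then $i$ is found admissible.

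If the procedure never settled again, $D-X$ could not grow, and this observation would give a contradiction. So it settles, and then stays settled with nondecreasing $i$. The same observation, applied to $i+1$, shows that $i$ cannot remain constant. Hence every member of $L$ eventually leaves the memory for good. □ (*Theorem 13*)

## 5 A lower bound for one-one hypothesis spaces

This section shows that the extra example in Theorem 7 is necessary. We first show that a learner with bounded memory can be made to overlook several examples at once.

**Lemma 14** Consider a learner with finite control that stores at most $k$ examples. Let $Y$ be infinite and disjoint from $\mathit{content}(\sigma)$. Suppose that the learner is defined, with one fixed conjecture, on $\sigma\rho$ for all $\rho$ over $Y$. For each $n\ge1$, there is an infinite $Y'\subseteq Y$ such that, for each $E\subseteq Y'$ with $|E|\le n$, there are $\alpha,\beta$ over $Y$ with

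$$\sigma\alpha\equiv\sigma\beta,\qquad E\subseteq\mathit{content}(\alpha),\qquad E\cap\mathit{content}(\beta)=\emptyset .$$

*Proof.* Put $\ell=n+k$. Colour each sequence $y_1<\dots<y_\ell$ from $Y$ by three features of the configuration after $\sigma y_1\cdots y_\ell$: its control state, the stored members of $\mathit{content}(\sigma)$, and the positions $i$ at which $y_i$ is stored. By Ramsey's theorem, there is an infinite homogeneous set $Y_0=\{e_0<e_1<\cdots\}$. In its colour, at least $n$ positions are not stored.

Let $Y'=\{e_{(\ell+1)t}\mid t\ge1\}$. Given $E$, the gaps in $Y'$ allow us to choose an increasing $\alpha$ of length $\ell$ from $Y_0$ that places the members of $E$ in unstored positions and omits their successors in $Y_0$. Form $\beta$ by replacing each member of $E$ by its successor. The two sequences have the same colour and agree in all stored positions. □ (*Lemma 14*)

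For $k=0$ and learners without finite control, a separation of the following kind is due to [MZ10]. The part of our class that occupies the $k$ memory cells follows the hierarchy argument of [LZ96].

**Theorem 15** For each $k\in\mathbb N$, there is an indexable class $\mathcal L\in\mathit{Tem}_k$ of infinite languages such that $\mathcal L\notin\mathit{Bem}^+_k[\mathcal H]$ for every one-one $\mathcal H$.

*Proof.* We use four disjoint, effectively coded sorts of numbers: $a_v$, $w_{v,j}$, $c_{P,n}$, and $z_{\tau,n}$. Here $P$ is a finite set of $a$- and $w$-elements, and $\tau$ is a *test*. A test is a pair $(Q,G)$ of disjoint finite sets of $a$-, $w$-, and $c$-elements such that either

- $G=\{a_v,w_{v,j}\}$ for some $v,j$; or
- $G=\{y\}$ for a $c$-element $y$, and fewer than $k$ of the $c$-elements in $Q$ exceed $y$.

Put $Z_\tau=\{z_{\tau,n}\mid n\in\mathbb N\}$. The class $\mathcal L$ consists of all languages

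$$U_v=\{a_u\mid u\ge v\}\cup\{w_{v,j}\mid j\in\mathbb N\},\qquad K_P=P\cup\{c_{P,n}\mid n\in\mathbb N\},$$

together with $Q\cup Z_\tau$ and $Q\cup G\cup Z_\tau$ for each test $\tau=(Q,G)$. It is indexable, and its members are infinite.

*Claim 1.* $\mathcal L\in\mathit{Tem}_k$.

*Proof of Claim.* The learner codes a finite set $R$ into its conjecture. Until a $z$-element arrives, it adds $a_v$ to $R$ unless $R$ contains some $a_u$ with $u\le v$. It adds $w_{v,j}$ unless $v$ is the least index of an $a$-element in $R$. Its memory holds the $k$ largest $c$-elements seen. It conjectures $U_v$ for the least $v$ with $a_v\in R$, if there is one, until a first $c_{P,n}$ arrives. From then on, it conjectures $K_P$. This identifies every $U_v$ and every $K_P$, with temporary memory.

When a first element of some $Z_\tau$ arrives, with $\tau=(Q,G)$, the learner checks whether $R$ or its memory meets $G$. It then empties its memory and stops updating $R$. It conjectures $Q\cup G\cup Z_\tau$ if the check succeeded, or once a member of $G$ arrives later. Otherwise, it conjectures $Q\cup Z_\tau$.

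It remains to see that the check succeeds on a text for $Q\cup G\cup Z_\tau$ in which all of $G$ came earlier. If $G=\{y\}$, then $y$ is still stored. If $G=\{a_v,w_{v,j}\}$ and $a_v\notin R$, then $w_{v,j}$ was added to $R$. □ (*Claim 1*)

Suppose that $N$ identifies $\mathcal L$ in a one-one space, with $k$ examples and $r$ control states.

*Claim 2.* Suppose that $\alpha$ contains all of $G$, that $\beta$ contains none of $G$, and that $\tau=(Q,G)$ is a test, where $Q=\mathit{content}(\alpha\beta)-G$. Then $\alpha\not\equiv\beta$.

*Proof of Claim.* Appending the same text for $Q\cup Z_\tau$ to both gives texts for different members of $\mathcal L$. □ (*Claim 2*)

Put $n=r+1$. We construct $n$ histories that must be kept apart, but that all lead to the same conjecture.

Let $Y_0$ be the set of all $a$-elements. For $i=1,\dots,n$, choose $a_{v_i}\in Y_{i-1}$, and a locking sequence $\sigma_i$ for $U_{v_i}$ that contains $a_{v_i}$. Apply Lemma 14 to $\sigma_i$, $n$, and

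$$\{a_u\in Y_{i-1}\mid u>v_i\}-\mathit{content}(\sigma_i),$$

and call the resulting infinite set $Y_i$. When all choices are made, $E_i=\{a_{v_j}\mid j>i\}$ is a subset of $Y_i$. Let $\alpha_i,\beta_i$ be the sequences that the lemma gives for $E_i$.

The sequence $\sigma_i\alpha_i$ is also locking. Apply the lemma to it and to those $w$-elements of $U_{v_i}$ that do not occur in it. We obtain one such element $d_i$ and sequences $\alpha'_i,\beta'_i$ of such elements, where only $\alpha'_i$ contains $d_i$, and $\sigma_i\alpha_i\alpha'_i\equiv\sigma_i\alpha_i\beta'_i$. Thus the three sequences

$$\eta_i=\sigma_i\alpha_i\beta'_i,\qquad \eta_i^+=\sigma_i\alpha_i\alpha'_i,\qquad \eta_i^-=\sigma_i\beta_i\beta'_i$$

over $U_{v_i}$ are equivalent. The first contains $E_i$ and omits $d_i$. The second contains $a_{v_i}$ and $d_i$. The third omits all of $E_i$.

Let $P=\bigcup_i\mathit{content}(\eta_i)$, and let $g$ be the unique index of $K_P$. No $d_j$ belongs to $K_P$. For each $i$, there is a $\rho_i$ over $K_P-E_i$ such that no extension of $\eta_i\rho_i$ over $K_P-E_i$ changes the conjecture. Otherwise, since $\eta_i$ already contains $E_i$, we could build a text for $K_P$ with infinitely many changes. The conjecture after $\eta_i\rho_i$ must be $g$.

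Consider $k$-element sets $S$ of $c$-elements of $K_P$, all larger than every number in $\rho_1,\dots,\rho_n$. Identify $S$ with its increasing listing.

*Claim 3.* For some such $S$, the memory after $\eta_i\rho_iS$ is exactly $S$ for every $i$.

*Proof of Claim.* This is trivial for $k=0$. Otherwise, fix $i$. For $S\ne S'$, let $y$ be the largest member of their symmetric difference. Fewer than $k$ members of $S\cup S'$ exceed $y$. So Claim 2, with $G=\{y\}$, gives $\eta_i\rho_iS\not\equiv\eta_i\rho_iS'$.

Now draw $S$ from a pool of $t$ elements. Only $O(t^{k-1})$ of the resulting configurations store fewer than $k$ pool elements. Hence only $O(t^{k-1})$ of the $\binom tk$ sets fail for this $i$. For large $t$, some $S$ succeeds for all $i$. □ (*Claim 3*)

Since $n>r$, there are $i<j$ for which the control states after $\eta_i\rho_iS$ and $\eta_j\rho_jS$ also agree. Therefore

$$\eta_j^+\rho_jS\ \equiv\ \eta_j\rho_jS\ \equiv\ \eta_i\rho_iS\ \equiv\ \eta_i^-\rho_iS .$$

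The first sequence contains both $a_{v_j}$ and $d_j$, and the last contains neither. This contradicts Claim 2. □ (*Theorem 15*)

The computability of $N$ was not used. By Theorems 3(d), 7, and 15, for classes of infinite languages and learners with finite control, passing to a suitable Friedberg numbering costs exactly one example in the worst case.

## 6 Classes containing finite languages

Our simulations wait for carriers, which a finite language may never supply. The next result shows that this obstacle cannot be removed.

**Theorem 16** There is a class $\mathcal L\in\mathit{It}$ such that, for every one-one $\mathcal H$,

$$\mathcal L\notin\mathit{Tem}_*[\mathcal H]\cup\bigcup_{k\in\mathbb N}\mathit{Bem}_k[\mathcal H].$$

*Proof.* For each incremental learner $N$, we build two components of $\mathcal L$, one of *bounded type* and one of *temporary type*. Each component has its own elements $a$, $b$, $a_v$, and $w_{v,j}$, from which the component can be computed. Fix one component.

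Let $u$ be a number, and let $Y=\{y_0<y_1<\cdots\}$ be a computable infinite set not containing $u$. A *collision for $(u,Y)$* is a triple $(\alpha,\beta,y)$ such that $\alpha\equiv\beta$, both sequences begin with $u$ and are over $\{u\}\cup Y$, and $y\in Y$ occurs in $\alpha$ but not in $\beta$. Collisions can be enumerated.

*Claim 1.* One can uniformly enumerate a set $U(u,Y)$, with $u\in U(u,Y)\subseteq\{u\}\cup Y$, such that a collision exists if $N$ identifies $U(u,Y)$ with memory of the component's type.

*Proof of Claim.* For the bounded type, take $\{u\}\cup Y$, and apply Lemma 14 after a locking sequence that begins with $u$.

For the temporary type, we wait for empty memory, as in [JLMZ10, Theorem 17]. Enumerate $u$, and search for $\sigma_0=u\#^r$ after which the memory is empty. Given $\sigma_t$, enumerate $y_t$, and search for $\sigma_{t+1}=\sigma_ty_t\#^r$ after which the memory is empty. If a search fails, then $N$ is undefined or not temporary on a text for the finite set enumerated. Otherwise, the $\sigma_t$ form a text for $U(u,Y)$. Convergence on this text gives $\sigma_{t+1}\equiv\sigma_t$ for some $t$, and hence a collision. □ (*Claim 1*)

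Put $U=U(a,\{a_v\mid v\in\mathbb N\})$ into $\mathcal L$, together with $U_v=U(a_v,\{w_{v,j}\mid j\in\mathbb N\})$ for every $v$. Search for a collision $(\alpha,\beta,a_v)$ for the first pair. For that $v$, search for a collision $(\alpha',\beta',w)$ for the second pair. If either search fails, the component defeats $N$ by Claim 1.

Otherwise, let

$$D=\big(\mathit{content}(\alpha\beta\alpha'\beta')\cup\{b\}\big)-\{a_v,w\},$$

and let $\delta$ list $D$. We enumerate three sets $T_0,T_1,T_2$, initially empty, in up to three stages. Only the languages designated by the last stage reached are added to $\mathcal L$. Note that pauses can only shrink memory. Thus convergence on a text $\sigma\#^\infty$ is witnessed by a configuration that a pause leaves unchanged, and can be waited for.

*Stage 1.* Let $T_0=D$ and $T_1=D\cup\{w\}$, and designate both languages. Wait until $N$ converges on $\beta\delta\#^\infty$ and $\beta\delta w\#^\infty$ to distinct conjectures $g_0$ and $g_1$, respectively. If this never happens, $N$ fails on one of the two languages.

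*Stage 2.* Enlarge $T_0$ and $T_2$ to $D\cup\{a_v\}$, and designate only this language. Both $\alpha\delta\#^\infty$ and $\beta'\delta\#^\infty$ are texts for it. Since $\alpha\equiv\beta$, the learner converges to $g_0$ on the first. Wait until it converges to $g_0$ on the second. If this never happens, $N$ fails in every one-one space.

*Stage 3.* Enlarge all three sets to $D\cup\{a_v,w\}$, and designate only this language. On its text $\alpha\delta w\#^\infty$, the learner converges to $g_1$. On its text $\alpha'\delta\#^\infty$, it converges to $g_0$, since $\alpha'\equiv\beta'$. So $N$ again fails in every one-one space.

*Claim 2.* $\mathcal L\in\mathit{It}$.

*Proof of Claim.* The learner codes a finite set $R$ into its conjecture. It ignores every $a_u$ if $a\in R$, and ignores every $w_{u,j}$ if $a_u\in R$. It adds all other numbers to $R$. While $b\notin R$, it conjectures $U$ if $a\in R$, and otherwise $U_u$ for the least $u$ with $a_u\in R$, if there is one. This identifies $U$ and all $U_u$.

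When $b\in R$, it conjectures a program that first waits for both collision searches to finish. The program then enumerates $T_2$ if $a_v\in R$, enumerates $T_1$ if $a_v\notin R$ and $w\in R$, and enumerates $T_0$ otherwise.

On a finite language, $R$ converges. On $D$, the program selects $T_0$. On $D\cup\{w\}$, it selects $T_1$. On $D\cup\{a_v\}$, it selects $T_0$ or $T_2$. In stage 3, all three sets agree. In each case, the result is the designated language. □ (*Claim 2*)

□ (*Theorem 16*)

If memory is neither bounded nor temporary, redundancy is again unnecessary. The proof uses least locking sets, in the manner of [Ful90].

**Theorem 17** If $\mathcal L\in\mathit{Bem}_*$, then $\mathcal L\in\mathit{Bem}_*[\mathcal H]$ for some one-one $\mathcal H$.

*Proof.* Assume $\mathcal L\ne\emptyset$, and take a set-driven learner $S$ from Theorem 3(b). Call a finite set *good* if $S$ is defined on all its subsets. Every finite subset of a member of $\mathcal L$ is good. For good $D$, let $\tau(D)$ be the subset $\tau\subseteq D$ of least canonical index such that $S$ is constant on the sets between $\tau$ and $D$.

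Let $W_p^s$ be the part of $W_p$ enumerated in $s$ steps. A *$\tau$-approximation* is a good set $E=W^s_{S(\tau)}$ with $\tau(E)=\tau$. For fixed $\tau$, these sets form a chain and can be enumerated. Let $R_\tau$ be the first one found. Let $t_\tau$ be $|R_\tau|+1$ plus the time taken to find it, or $\infty$ if none is found. For good $D$, define

$$\nu(D)=\begin{cases}R_{\tau(D)},&\text{if }t_{\tau(D)}\le|D|;\\ D,&\text{otherwise.}\end{cases}$$

This function is partial computable, and $\nu(\nu(D))=\nu(D)$. For $D$ in its range, enumerate

$$V_D=D\cup\bigcup\{E\mid E\text{ is a }\tau(D)\text{-approximation and }\nu(E)=D\}.$$

If $D\ne R_{\tau(D)}$, then $V_D=D$. Otherwise, $V_D$ is the union of a chain of sets that $\nu$ maps to $D$.

*Claim 1.* The sets $V_D$ are pairwise distinct.

*Proof of Claim.* If $V_D$ is finite, then $\nu(V_D)=D$. Suppose that $V_D=V_{D'}$ is infinite. Then $D=R_\tau$ and $D'=R_{\tau'}$ for some $\tau,\tau'$. Every finite set between $\tau$ and $V_D$ lies in a $\tau$-approximation, so $S$ is constant on these sets. Some $\tau'$-approximation within $V_D$ contains $\tau$, so the index of $\tau'$ is at most that of $\tau$. By symmetry, $\tau=\tau'$, and so $D=D'$. □ (*Claim 1*)

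*Claim 2.* Along each text for $L\in\mathcal L$, the value of $\nu$ on the data seen converges to a $D$ with $V_D=L$.

*Proof of Claim.* If $L$ is finite, put $\tau=\tau(L)$. Then $W_{S(\tau)}=L$, so $L$ is the largest $\tau$-approximation. Hence $V_{\nu(L)}=L$.

If $L$ is infinite, Theorem 3(a) gives a least finite $\tau\subseteq L$ such that $S$ is constant on the finite sets between $\tau$ and $L$. Here $W_{S(\tau)}=L$. Each of the finitely many earlier subsets of $L$ has a finite witness to its failure. So $\tau(D)=\tau$ for all finite $D\subseteq L$ that contain a certain fixed finite set. It follows that $R_\tau$ exists, that $\nu$ converges to $R_\tau$, and that $V_{R_\tau}=L$. □ (*Claim 2*)

Obtain $\mathcal H$ by listing the $V_D$ along a repetition-free enumeration of the range of $\nu$. If that range is finite, append infinitely many distinct singletons not already listed. The learner stores all data $D$ and outputs the index of $V_{\nu(D)}$. □ (*Theorem 17*)

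The following questions are left open.

**Problem 18**

(a) What is the least number that can replace $24k+1$ in Theorem 10? By Theorem 15, it is at least $k+1$.

(b) Does the *Tem* part of Theorem 12 hold for all classes of infinite languages, possibly with a larger memory bound?

(c) Can the class in Theorem 16 be chosen indexable?

## 7 Conclusion

For classes of infinite languages, the number of examples needed for incremental learning is determined by the class, up to a linear factor and one additional example, across all hypothesis spaces in which the class is learnable. When finite languages are admitted, redundancy can be worth more than any bounded or temporary memory.

The positive results also show the limits of forbidding redundancy. Our learners still code: first in finitely many provisional conjectures, and thereafter in their choice of examples. A model intended to exclude coding must therefore constrain the learner's behaviour as well as its hypothesis space.
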